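\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{problem}[definition]{Problem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pf}{\noindent{Proof.}\quad}
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Almost Sure Stability of Stochastic Systems\\ with Elephant Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask when the solutions of a linear It\^o equation with elephant
memory tend to zero almost surely. The drift and the diffusion are convolutions
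of the whole past with finite matrix measures. We assume throughout that part of
the noise acts on the present state and is nondegenerate.
\begin{itemize}
\item For every such equation, all solutions started from a nonzero point have
the same deterministic Lyapunov exponent $\lambda$ and the same moment exponents
$\Lambda(q)$, $0<q\le2$.
\item Give the lag $n$ in the drift a summable weight $k_n$, and suppose that
$p=\inf\{q:\sum k_n^q<\infty\}$ is positive. For almost every choice of
independent uniform multipliers of these weights, $\lambda>0$ if and only if
$\Lambda(p)>0$. In the remaining case the solutions tend to zero almost surely,
and their supremum is in weak $L^p$. For the scalar cash flow model this holds
for every nonnegative kernel with $p>0$.
\item If also all $k_n>0$, an equation with bounded delay is almost surely
stable under all small nonlinear perturbations with these weights if and only if
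$\Lambda(p)<0$. If the perturbations may depend on the law of the state, the
condition becomes $\Lambda(1)<0$.
\end{itemize}
We apply the results to stabilisation by noise and to optimal consumption.
\end{abstract}

\paragraph{MSC(2020):} 60H20, 34K50, 93E15, 37H15, 93E20.

\paragraph{Keywords:} Memory; Lyapunov exponent; robust stability; stabilisation
by noise; mean-field stochastic differential equation.

\section{Introduction}

Let $\mu_0,\dots,\mu_l$ be finite $d\times d$ matrix-valued measures on
$[0,\infty)$, and write $(\mu*X)(t)=\int_{[0,t]}\mu(du)X(t-u)$. The subject of
this paper is the long time behaviour of the equation
\begin{equation}\label{main}
\left\{
\begin{array}{ll}
dX(t)&=(\mu_0*X)(t)\,dt+\sum_{j=1}^l(\mu_j*X)(t)\,dB^j(t);\quad t\ge0,\\
X(0)&=x\in\R^d.
\end{array}\right.
\end{equation}
Atoms at zero give instantaneous terms, and the rest of each measure acts on the
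past. This is a linear system with \emph{elephant memory} in the sense of Agram
and {\O}ksendal \cite{AO}. In their infinite horizon consumption problem, the
transversality condition is checked with the growth exponent of the mean of such
a system. The paths may behave very differently from the mean, and we want to
know when they die out.

Without memory the answer is classical, see Khasminskii \cite{Kh} and Arnold
\cite{Ar}. For nondegenerate noise there are an almost sure exponent $\lambda$
and moment exponents $\Lambda(q)$, and $\lambda<0$ exactly when $\Lambda(q)<0$
for some $q>0$. This $q$ may have to be arbitrarily small. Our main finding is
that a slowly fading memory fixes the order of the relevant moment. For a memory
of size $t^{-a}$, $a>1$, that order is $1/a$.

For bounded delay, Mohammed and Scheutzow \cite{MS} obtained the Lyapunov
spectrum when there is a stochastic flow, and estimates in singular cases, where
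memory in the diffusion destroys the flow. Scheutzow \cite{Sc} proved that all
nonzero solutions of $dX(t)=X(t-1)dB(t)$ have one growth rate. Ghani Varzaneh
\textit{et al} \cite{GRS} proved a multiplicative ergodic theorem for singular
delay equations. Stabilisation by noise was shown by Appleby and Mao \cite{AM}
for small delays, and by Appleby and Flynn \cite{AF} for exponentially fading
memory. For slowly fading kernels see Appleby and Reynolds \cite{AR}, and for
additive noise Appleby and Lawless \cite{AL}.

The closest work comes from statistical mechanics. For $d=1$ and a positive
drift kernel, the discrete time analogue of \eqref{main} is the partition
function of the disordered pinning model. The order $1/a$ appears in that theory
through the rare stretch strategy of Bodineau and Giacomin \cite{BG}, and
through the fractional moment bounds of Toninelli \cite{To} and Derrida
\textit{et al} \cite{DGLT}. We use these two ideas in Lemma \ref{growth} and
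Lemma \ref{small}, respectively. The rare stretch strategy relies on positivity,
since it discards all paths but one. In \eqref{main} the discarded terms could
cancel what is kept. Our replacement for positivity is Lemma \ref{renew}:
\emph{whatever its past}, a solution grows at least as much as a fresh copy of
the fundamental solution, up to a bounded loss.

All our results are under the nondegeneracy condition in Assumption A below.
Section 2 proves Lemma \ref{renew}. In Section 3 we obtain $\lambda$ and
$\Lambda$ for arbitrary finite measures, without a flow, compactness or a rate
of fading.

Section 4 contains the main result, Theorem \ref{dich}: either the solutions
grow exponentially, or they tend to zero and satisfy a weak $L^p$ bound. We
prove it for almost every signed kernel with a given profile, in any dimension,
and for every nonnegative kernel in the scalar cash flow model. Both cases
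require $p>0$. We do not know whether it holds for every signed kernel.

In Section 5 we find which equations with bounded delay stay stable under small
nonlinear perturbations with memory, jumps and mean-field terms. This criterion
is necessary and sufficient, with no exceptional set. Section 6 returns to the
cash flow of \cite{AO}.

\section{Framework}

Let $B$ be an $l$-dimensional Brownian motion on a filtered probability space
satisfying the usual conditions. Matrices and operators on $\R^d$ carry the
Hilbert--Schmidt norm. The following is in force in the whole paper.

\begin{itemize}
\item \emph{Assumption A.} There are $J\subset\{1,\dots,l\}$, matrices $\beta_j$
and $c_0>0$ such that $\mu_j=\beta_j\delta_0$ for $j\in J$, and
\[
\textstyle\sum_{j\in J}\langle\beta_jx,y\rangle^2\ge c_0|x|^2|y|^2;\quad x,y\in\R^d.
\]
\end{itemize}
For $d=1$ this says that one noise term is $\beta X(t)dB^j(t)$ with $\beta\ne0$.
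It excludes the equation of \cite{Sc}. The positive constants $c,C$ may change
from line to line. In Section 2.3 they depend only on $d,l,c_0$ and a bound for
the total variations of the $\mu_j$.

\subsection{Forced equations}

We also consider
\begin{equation}\label{forced}
dX=\sigma_0\,dt+\textstyle\sum_{j\ge1}\sigma_j\,dB^j,\qquad
\sigma_j:=\mu_j*X+f_j,\qquad X(0)=x.
\end{equation}
The \emph{data} are $x$ and deterministic locally bounded Borel functions $f_j$,
with $f_j=0$ for $j\in J$. Picard iteration gives a unique solution, also for
$f\in L^2_{loc}$, and
\begin{equation}\label{apriori}
\E\sup_{[0,T]}|X|^2\le Ce^{CT}\big(|x|^2+\|f\|_{[0,T]}^2\big).
\end{equation}
Here $\|\cdot\|_{[a,b]}$ is the norm of $L^2(a,b)$. Matrix-valued solutions are
treated column by column. We let $Z_s$ be the unforced solution which vanishes
before time $s$ and starts there from the identity, and we put $Z=Z_0$.

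Let $\tau$ be a stopping time. Conditionally on $\F_\tau$ and $\tau<\infty$, the
process $X(\tau+\cdot)$ solves \eqref{forced} with data $X(\tau)$ and
\[
f_j(\tau+t)+\textstyle\int_{(t,t+\tau]}\mu_j(du)X(\tau+t-u).
\]
We call this \emph{restarting} at $\tau$. It turns each estimate that is uniform
in the data into a conditional estimate. We measure the size of $X$ near the
integer $n$ by
\[
Q_n:=\|X\|_{[n,n+1]},\qquad R_n:=\E\big[\|X\|^2_{[n,n+2]}\,\big|\,\F_n\big]^{1/2}.
\]
When $X=Z$ we write $\rho_n$ for $R_n$.

\subsection{A small ball estimate}

Let $F$ be a square integrable functional of $B$ with values in a separable
Hilbert space, and let $F_n$ be its component in the $n$-th Wiener chaos. We
call $F$ \emph{$D$-tame} if $\E|F_n|^2\le D^n\E|F|^2/n!$ for all $n$.

The next proof combines the Gaussian rotation of Maurey and Pisier \cite{Pi}
with a sublevel set estimate for analytic functions, in the spirit of Nazarov
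\textit{et al} \cite{NSV}.

\begin{lemma}\label{ball}
If $F$ is $D$-tame and $\E|F|^2=1$, then
\[
\PP(|F|^2\ge1/2)\ge c,\qquad \E\big|\log|F|\big|^4\le C,
\]
where $c,C$ depend only on $D$.
\end{lemma}

\pf Hypercontractivity \cite[Chapter 5]{Ja} gives
$\|F_n\|_{L^4}\le3^{n/2}\|F_n\|_{L^2}$. The vector case follows from the scalar
one by Minkowski's inequality. Hence $\E|F|^4\le C$, and the Paley--Zygmund
inequality gives the first claim. In particular
$u(y):=\PP(|F|^2\le e^{-y})\le e^{-c_1}$ for $y\ge1$, with $c_1>0$.

Let $B'$ be an independent copy of $B$. For $\phi\in\mathbb C$, define
$F_n(\phi)$ by replacing $B$ with $B\cos\phi+B'\sin\phi$ in the iterated It\^o
integral $F_n$. This is a trigonometric polynomial in $\phi$, and
\[
\E|F_n(\phi)|^2=(|\cos\phi|^2+|\sin\phi|^2)^n\,\E|F_n|^2.
\]
By the sub-mean value inequality,
$\E\sup_{|\phi|\le13}|F_n(\phi)|^2\le C^{n+1}/n!$. So $F(\phi)=\sum F_n(\phi)$
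is a.s. analytic for $|\phi|<13$, and $\E\sup|F(\phi)|^2\le C$ there. Let
$g(\phi)$ be the complex bilinear square of $F(\phi)$. For real $\phi$ it has
the law of $|F|^2$. Moreover $g(0)$ and $g(\pi/2)$ are independent.

Cartan's estimate \cite[Lecture 11]{Le} says the following, with an absolute
constant $c$. Suppose that $g$ is analytic and $|g|\le e^a|g(\phi_0)|$ on
$|\phi-\phi_0|\le4e$, and let $0<\eta<1$. Then $|g|\ge(c\eta)^a|g(\phi_0)|$ on
$|\phi-\phi_0|\le2$, outside discs whose radii sum to at most $2\eta$.

Outside an event of probability $u(y)^2+Ce^{-y}$ we have $\sup|g|\le e^y$, and
$g(\phi_0)>e^{-y}$ for $\phi_0=0$ or $\pi/2$. Then the set
$\{\phi\in[0,\pi/2]:g(\phi)\le e^{-sy}\}$ has length at most $Ce^{-s/2}$. Taking
the expected length, we get
\[
u(sy)\le u(y)^2+Ce^{-y}+Ce^{-s/2};\quad s,y\ge1.
\]
Put $y_{i+1}=y_i^{5/4}$. If $y_0$ is large enough, depending only on $D$,
induction gives $u(y_i)\le\exp(-c_1(3/2)^i)$. Since $\log y_i=(5/4)^i\log y_0$,
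we have $\sum y_{i+1}^4u(y_i)\le C$. This controls the negative part of
$\log|F|$. The positive part is controlled by $\E|F|^2=1$. \epf

\subsection{The renewal inequality}

\begin{lemma}\label{window}
Let $X$ solve \eqref{forced}. Let $\ell(y)=\ell_0y(t_0)+\ell_1y$, where
$t_0\in[0,3]$ and $\ell_0,\ell_1$ are bounded linear maps from $\R^d$ and
$L^2(0,3;\R^d)$ into a separable Hilbert space $H$. Then
\begin{description}
\item[(i)] $\E|X(t)|^2\ge c\,\E\|X\|^2_{[0,t]}$ for $t\le3$;
\item[(ii)] $a+\ell(X)$ is $C$-tame for every $a\in H$;
\item[(iii)] $\Var\ell(X)\ge cR_0^2\int_2^3\E|\ell(Z_s)|^2ds$;
\item[(iv)] $\E|\ell(X)|^2\le C(|x|+\sup_{[0,3]}|f|)^2\,\E|\ell(Z)|^2$.
\end{description}
\end{lemma}

\pf Let $\Gamma=\E Z$. Then $\Gamma'=\mu_0*\Gamma$, $\Gamma(0)=I$, and
$\Gamma=0$ at negative times. By the stochastic Fubini theorem,
\begin{equation}\label{voc}
X(t)=\Gamma(t)x+\int_0^t\Gamma(t-s)f_0(s)ds
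+\sum_{j\ge1}\int_0^t\Gamma(t-s)\sigma_j(s)dB^j(s).
\end{equation}
Put $v=\sum_{j\ge1}\E|\sigma_j|^2$ and $V(t)=\int_0^tv$. Choose $\epsilon>0$
with $|\Gamma-I|\le1/2$ on $[0,\epsilon]$. By \eqref{voc} and Assumption A,
\[
\Var X\ge\tfrac14\mathbf 1_{[0,\epsilon]}*v,\qquad v\ge c_0\E|X|^2\ge c_0\Var X.
\]
By iteration, $\Var X\ge c^n\,\mathbf 1_{[0,\epsilon]}^{*n}*v$ for all $n\ge1$.
A finite sum of these convolution powers is bounded below on $[0,3]$. Hence
\begin{equation}\label{V}
\E|X(t)|^2\ge cV(t),\qquad V(t)\ge c_0\E\|X\|^2_{[0,t]};\quad t\le3,
\end{equation}
which proves (i).

Put $\Psi(s)=\ell(\Gamma(\cdot-s)):\R^d\to H$. By \eqref{voc}, Assumption A and
\eqref{V},
\begin{equation}\label{var}
\Var\ell(X)=\sum_{j\ge1}\int_0^3\E|\Psi\sigma_j|^2ds
\ge c_0\int_0^3|\Psi|^2\E|X|^2ds\ge c\int_0^3|\Psi|^2V\,ds.
\end{equation}
The chaos components of $X$ satisfy $\E|X_1(t)|^2\le CV(t)$ and
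\[
X_{n+1}(t)=\sum_{j\ge1}\int_0^t\Gamma(t-s)(\mu_j*X_n)(s)dB^j(s);\quad n\ge1.
\]
By induction, $\sup_{s\le t}\E|X_n(s)|^2\le C^nt^{n-1}V(t)/(n-1)!$. Therefore
\[
\E|\ell(X_{n+1})|^2\le\frac{C^n}{(n-1)!}\int_0^3|\Psi|^2V\,ds
\le\frac{C^{n+1}}{(n-1)!}\Var\ell(X),
\]
and (ii) follows.

Next, $\E|\ell(Z_s)|^2\le|\Psi(s)|^2+C\int_s^3|\Psi|^2$. Integrate over
$s\in[2,3]$, where $V\ge c_0R_0^2$, and use \eqref{var}. This gives (iii).

Finally, by \eqref{voc} and \eqref{apriori}, the left side of (iv) is at most
\[
C\big(|x|+\textstyle\sup_{[0,3]}|f|\big)^2\big(|\Psi(0)|^2+\int_0^3|\Psi|^2\big).
\]
We have $\E|Z|^2\ge c$ on $[0,3]$, by the choice of $\epsilon$ and (i). So
\eqref{var} gives $\E|\ell(Z)|^2\ge|\Psi(0)|^2+c\int_0^3|\Psi|^2$. \epf

For a bounded weight $w\ge0$ with compact support in $[0,\infty)$, write
$\|X\|_w^2=\int w|X|^2dt$. Let $\G$ be generated by the increments of $B$ after
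time $3$.

\begin{lemma}\label{cond}
Conditionally on $\G$, the element $X$ of $L^2(w)$ is a $C$-tame functional of
$B|_{[0,3]}$, and
\begin{equation}\label{low}
\E[\|X\|_w^2|\G]\ge cR_0^2\int_2^3\E[\|Z_s\|_w^2|\G]\,ds.
\end{equation}
If $f$ vanishes after time $3$, then also
\begin{equation}\label{up}
\E[\|X\|_w^2|\G]\le C(|x|+\sup|f|)^2\,\E[\|Z\|_w^2|\G].
\end{equation}
\end{lemma}

\pf For a segment $y=(y(3),y|_{[0,3]})$ in
$\mathbb H=\R^d\times L^2(0,3;\R^d)$, let $Ly$ be that segment followed by its
unforced continuation. By Young's inequality and \eqref{apriori}, $L$ is a
bounded linear map from $\mathbb H$ to $L^2(\Omega,\G;L^2(w))$. We have
$X=a+Ly$, where $y$ is the segment of $X$ and $a$ is the response to $f$ after
time $3$. Here $a$ is $\G$-measurable and $y$ is independent of $\G$.

Let $P_N\to I$ be finite rank orthogonal projections of $\mathbb H$. Given $\G$,
the map $LP_N$ is a deterministic bounded operator, so Lemma \ref{window}
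applies to it. By independence,
\[
\E\|L(y-P_Ny)\|_w^2\le\|L\|^2\,\E|y-P_Ny|^2\to0.
\]
The same holds for the segments of $Z$ and $Z_s$, and after integration in $s$.
Along a subsequence the convergence holds conditionally on $\G$, almost surely.
Thus (ii)--(iv) pass to the limit. \epf

We record some consequences. Restart at $n$ and suppose $R_n>0$. By Lemma
\ref{window}(i), $\E[Q_{n+1}^2|\F_n]\ge cR_n^2$, and
$\E[|X(t)|^2|\F_n]\ge cR_n^2$ for $t\in[n+2,n+3]$. So Lemma \ref{ball} gives
\begin{align}
\E\big[|\log(Y/R_n)|^4\big|\F_n\big]&\le C
&&\text{for }Y=Q_{n+1}\text{ or }Y=\|X\|_{[n,n+2]},\label{comp1}\\
\PP(Y\ge cR_n|\F_n)&\ge c
&&\text{for }Y=Q_{n+1}\text{ or }Y=|X(t)|,\ t\in[n+2,n+3].\label{comp2}
\end{align}
Now $Q_{n+1}\le\|X\|_{[n+1,n+3]}$. Hence, if $R_0>0$, all $R_n$ are a.s.
positive, $\log R_n\in L^4$, and
\begin{equation}\label{drop}
\E\log^+(R_n/R_{n+1})\le C.
\end{equation}

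Below, $\psi$ is any concave nondecreasing function on $[0,\infty)$ with
$\psi(0)=0$. We let $\chi$ be any concave nondecreasing function on $(0,\infty)$
with $|\chi(u)-\chi(v)|\le|\log(u/v)|$.

\begin{lemma}[Renewal inequality]\label{renew}
For all data with $R_0>0$,
\begin{equation}\label{ren0}
\E\psi(\|X\|_w^2/R_0^2)\ge c\int_2^3\E\psi(\|Z_s\|_w^2)\,ds.
\end{equation}
Moreover, for all integers $j,n\ge0$,
\begin{align}
\E[\psi(R_{j+n+3}^2/R_j^2)|\F_j]&\ge c\,\E\psi(\rho_n^2),\label{ren1}\\
\E[\chi(R_{j+n+3}^2/R_j^2)|\F_j]&\ge\E\chi(\rho_n^2)-C.\label{ren2}
\end{align}
\end{lemma}

\pf By restarting and scaling we may take $j=0$ and $R_0=1$. Put
$\Sigma=\E[\|X\|_w^2|\G]$. Lemmas \ref{ball} and \ref{cond} give
\[
\E[\psi(\|X\|_w^2)|\G]\ge c\psi(\Sigma),\qquad
\E[\chi(\|X\|_w^2)|\G]\ge\chi(\Sigma)-C.
\]
Now \eqref{low} and Jensen's inequality give \eqref{ren0} and its additive
analogue for $\chi$.

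Take $w=\mathbf 1_{[n+3,n+5]}$. By Jensen's inequality, the left sides do not
decrease when $\|X\|_w$ is replaced by $R_{n+3}$. For $s\in[2,3]$ we have
$\|Z_s\|_w\ge\|Z_s\|_{[s+n+1,s+n+2]}$, and the latter has the law of
$\|Z\|_{[n+1,n+2]}$. By \eqref{comp1} and \eqref{comp2} this may be replaced by
$\rho_n$. \epf

\section{Lyapunov exponents for arbitrary memory}

\begin{theorem}[Existence of the exponents]\label{exist}
There are $\lambda\in\R$ and a convex function $\Lambda:(0,2]\to\R$, with
$\Lambda(q)\ge q\lambda$, such that the following holds. If $X$ solves
\eqref{forced} with compactly supported $f$ and is not the zero process, then
\[
\lim_{n\to\infty}\frac1n\log\|X\|_{[n,n+1]}=\lambda\quad\text{a.s.},\qquad
\lim_{n\to\infty}\frac1n\log\E\|X\|^q_{[n,n+1]}=\Lambda(q).
\]
\end{theorem}

This covers \eqref{main} for every $x\ne0$. For bounded delay it covers every
bounded initial segment that does not produce the zero solution.

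\medskip
\pf Apply \eqref{ren1} and \eqref{ren2} to $Z$, with $\psi(u)=u^{q/2}$ and
$\chi=\frac12\log$. We get
\[
\E\rho_{j+n+3}^q\ge c\,\E\rho_j^q\,\E\rho_n^q,\qquad
\E\log\rho_{j+n+3}\ge\E\log\rho_j+\E\log\rho_n-C.
\]
By Fekete's lemma and \eqref{apriori}, the following limits exist and are finite:
\begin{equation}\label{fek}
\lambda:=\lim\frac{\E\log\rho_n}n,\qquad
\Lambda(q):=\lim\frac{\log\E\rho_n^q}n=\sup_n\frac{\log(c\,\E\rho_n^q)}{n+3}.
\end{equation}
H\"older's inequality gives convexity, and Jensen's inequality gives
$\Lambda(q)\ge q\lambda$.

After a deterministic shift of time we may assume $R_0>0$. Cut the noise into
the blocks $[3i,3i+3]$ with $3i\le n$. Restart at $3i$ and use Lemmas \ref{ball}
and \ref{cond}. They show that $\log Q_n$ is within distance $C$ in $L^4$ of a
function of the other blocks. So the martingale differences obtained by
revealing the blocks in order are bounded in $L^4$. Burkholder's inequality and
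\eqref{comp1} give
\begin{equation}\label{conc}
\E|\log Q_n-\E\log Q_n|^4+\E|\log R_n-\E\log R_n|^4\le Cn^2;\quad n\ge1.
\end{equation}
By the Borel--Cantelli lemma, $\log Q_n-\E\log Q_n=o(n)$ a.s.

Both lower bounds now follow from Lemma \ref{renew} with $j=0$, together with
\eqref{comp1} and \eqref{comp2}. If $f$ vanishes after time $3$, then \eqref{up}
and Lemma \ref{ball} give
\begin{equation}\label{input}
\E Q_n^q\le C(|x|+\sup|f|)^q\,\E\|Z\|^q_{[n,n+1]},
\end{equation}
and likewise $\E\log Q_n\le\E\log\|Z\|_{[n,n+1]}+O(1)$. This proves both upper
bounds for such $f$. In general $X$ is a finite sum of time shifts of such
solutions. \epf

The next result allows $\Lambda(q)=0$. This matters because slowly fading memory
will rule out exponential decay.

\begin{theorem}[Sufficient condition for stability]\label{suff}
If $\Lambda(q)\le0$ for some $q\in(0,2]$, then every solution of \eqref{main}
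tends to zero a.s., and
\[
\PP\big(\sup_{t\ge0}|X(t)|>z\big)\le C|x|^qz^{-q};\quad z>0.
\]
\end{theorem}

\pf Take $w(t)=e^{-2\epsilon t}$. Then $0<\E\|Z\|_w^q<\infty$, because
$\Lambda(q)\le0$. By monotone convergence, \eqref{ren0} holds for this weight.

Let $z>|x|$, and let $\tau$ be the first time that $|X|=z$. The data at $\tau$
satisfy $|f_j|\le Cz$. So the mean of the restarted solution has norm at least
$z/2$ on an interval $[0,c]$, and its $R_0$ is at least $cz$. By \eqref{ren0},
\[
|x|^q\,\E\|Z\|_w^q\ge\E\|X\|_w^q
\ge cz^q\,\E[e^{-q\epsilon(\tau+3)};\tau<\infty]\;\E\|Z\|_w^q.
\]
Cancel the last factor and let $\epsilon\to0$. This proves the tail bound.

Fix $0<a<A$. Suppose that $|X(t)|>a$ and $\sup_{[0,t]}|X|\le A$. Until $|X|$
leaves $(a/2,2A)$, the process $|X|^2$ has bounded coefficients, and by
Assumption A its volatility is bounded below. For large $K$, the process
$e^{K|X|^2}$ then has drift at least $1$. Optional stopping gives
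$\PP(\sup|X|\ge2A\,|\F_t)\ge c(a,A)>0$. By L\'evy's zero-one law, the event
$\{\sup|X|\le A,\ \limsup|X|>a\}$ is null. Since $X$ is a.s. bounded, it tends
to zero. \epf

\section{The case of slowly fading memory}

\begin{definition}
A \emph{profile} is a summable sequence $k=(k_n)_{n\ge0}$ of nonnegative
numbers. Its \emph{exponent} is
\[
p:=\inf\Big\{q>0:\sum_nk_n^q<\infty\Big\}\in[0,1].
\]
\end{definition}

For example, $k_n=(1+n)^{-a}$ has exponent $1/a$. No monotonicity or regularity
of $k$ is assumed. We consider two situations.
\begin{description}
\item[(a)] \emph{Almost every kernel.} Start from any equation \eqref{main}
satisfying Assumption A, and add to $\mu_0$ the measure
\[
\textstyle\sum_n\zeta_nk_n\mathbf 1_{[n,n+1)}(u)\,du\;I.
\]
The sequence $\zeta\in[-1,1]^{\mathbb N}$ is a fixed parameter. ``Almost every''
refers to the product of uniform laws.
\item[(b)] \emph{The scalar cash flow.} Here $d=1$ and
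\begin{equation}\label{cash}
dX(t)=\{rX(t)+(\kappa*X)(t)\}dt+\beta X(t)dB(t),
\end{equation}
where $\beta\ne0$, $\kappa$ is a finite nonnegative measure and
$k_n=\kappa([n,n+1))$.
\end{description}

\begin{theorem}[Dichotomy]\label{dich}
Let $p>0$. In case (a) for almost every $\zeta$, and in case (b) always, exactly
one of the following holds.
\begin{enumerate}
\item (Growth) $\Lambda(p)>0$ and $\lambda>0$. For every $x\ne0$,
$\|X\|_{[n,n+1]}$ grows exponentially a.s.
\item (Stability)\ $\Lambda(q)=\lambda=0$ for all $q\le p$. For every $x$ the
solution tends to zero a.s., and $\PP(\sup_t|X(t)|>z)\le C|x|^pz^{-p}$.
\end{enumerate}
\end{theorem}

In particular, neutral behaviour such as that of $e^{B(t)}$ cannot occur.

The idea is as follows. A moment of order $\theta$ that grows exponentially
provides bursts of size $z$ with probability at least $cz^{-\theta}$. The memory
prov ides $N$ later times at which the solution is at least of order $N^{-1/q}$,
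for any $q<p$. If $\theta<q$, one of these times will very likely produce a
burst that more than makes up the loss.

\subsection{Bursts and echoes}

\begin{lemma}\label{burst}
Suppose $\Lambda(\theta)>0$. There are $c,C$ such that, for all data with
$R_0>0$, all $j$ and all $z\ge2$,
\[
\PP\Big(\max_{0\le i\le C\log z}R_{j+i}\ge zR_j\,\Big|\,\F_j\Big)\ge cz^{-\theta}.
\]
\end{lemma}

\pf Take $j=0$. With $c$ from \eqref{ren1}, choose $n$ and then $A\ge1$ such
that $c\,\E(\rho_n\wedge A)^\theta\ge2$. Put $T=n+3$ and
\[
Y_i=\prod_{v<i}\Big(\frac{R_{(v+1)T}}{R_{vT}}\wedge A\Big)\le\frac{R_{iT}}{R_0}.
\]
By \eqref{ren1}, $2^{-i}Y_i^\theta$ is a submartingale. Let $\tau$ be the first
$i$ with $Y_i\ge z$, and let $i_0$ be the least integer with
$2^{-i_0}z^\theta\le1/2$. Stopping at $\tau\wedge i_0$ gives
$1\le(Az)^\theta\PP(\tau\le i_0)+1/2$. \epf

The following lemma says that the echo of the initial state is not cancelled. It
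is the only place where we use (a) or (b). The averaging in case (a) is the
device familiar from Wegner's estimate for random operators.

\begin{lemma}\label{echo}
Let $0<q<p$. In case (a) for almost every $\zeta$, and in case (b) always, there
is $C_1$ with the following property. For arbitrarily large $N$, at least $N$
integers $n\ge0$ satisfy
\begin{equation}\label{N}
\E\log^+(N^{-1/q}/\rho_n)\le C_1.
\end{equation}
\end{lemma}

\pf For infinitely many $N$ there is a set $S_N$ of $2N$ positive integers on
which $k_n\ge N^{-1/q}$. Otherwise the decreasing rearrangement of $k$ would be
$O(n^{-1/q})$, which gives $p\le q$.

\emph{Case (b).} Put $G(s,t)=\exp\{(r-\beta^2/2)(t-s)+\beta(B(t)-B(s))\}$. Then
\begin{equation}\label{pos}
Z(t)=G(0,t)+\int_0^tG(s,t)(\kappa*Z)(s)\,ds,
\end{equation}
and all terms are nonnegative. For $t\in[n+2,n+3]$, restricting the integral to
$[n,n+2]$ gives
\[
Z(t)\ge k_n\inf_{0\le s\le1}G(0,s)\inf_{n\le s\le v\le n+3}G(s,v).
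\]
By Jensen's inequality, $\E\log^+(k_n/\rho_{n+2})\le C$.

\emph{Case (a).} The constants of Section 2 are uniform in $\zeta$. Let $n\ge1$.
On $[0,n]$ the solution $Z$ does not depend on $\zeta_n$, and
\[
Z(n+t)=Z^0(t)+\zeta_nk_nY(t);\quad t\in[0,1],
\]
where $Z^0$ and $Y$ do not depend on $\zeta_n$. Given $\F_n$, the process $Y$
solves \eqref{forced} with $x=0$, $f_0(t)=\int_0^tZ$ and no other forcing.

Put $\ell(Z)(t)=\int_0^t(t-s)Z(s)ds$. The equation for the conditional mean
$\bar Y$ gives $\|\ell(Z)\|_{[0,1]}\le C\|\bar Y\|_{[0,1]}$. Also
$\|\E\ell(Z)\|_{[0,1]}\ge c$, because $\Gamma$ is close to $I$ near zero. Apply
Lemmas \ref{ball} and \ref{window}(ii), first to $Y$ and then to $\ell(Z)$. We
obtain $\E\log^+(1/\|Y\|_{[0,1]})\le C$.

By orthogonal projection, $\|Z\|_{[n,n+1]}\ge k_n\|Y\|_{[0,1]}|\zeta_n-\zeta^*|$
for some real $\zeta^*$ not depending on $\zeta_n$. We integrate in $\zeta_n$
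and use Jensen's inequality. This shows that $e_n(\zeta):=\E\log^+(k_n/\rho_n)$
has $\zeta$-mean at most $C$. Let $\bar e_N$ be the average of $e_n$ over $S_N$.
By Fatou's lemma, $\liminf\bar e_N<\infty$ for almost every $\zeta$. Finally, at
least $N$ elements of $S_N$ satisfy $e_n\le2\bar e_N$. \epf

\subsection{From moment growth to almost sure growth}

\begin{lemma}\label{growth}
Suppose that the conclusion of Lemma \ref{echo} holds for $q$, and that
$\Lambda(\theta)>0$ for some $\theta<q$. Then $\lambda>0$.
\end{lemma}

\pf Choose $\epsilon>0$ with $\theta(1/q+2\epsilon)<1$. For a large $N$ as in
Lemma \ref{echo}, put $z=N^{1/q+2\epsilon}$. Let $L=\lceil C\log z\rceil$ be the
time allowed in Lemma \ref{burst}. Among the times $n+3$ with $n$ satisfying
\eqref{N}, choose $t_1<\dots<t_K$ at mutual distance at least $L$, with
$K\ge N/L$.

Consider any data with $R_0=1$. Put $D_i=\log^+(N^{-1/q}/R_{t_i})$. By
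\eqref{ren2} and \eqref{N}, $\E D_i\le C$, uniformly in $N$ and in the data.
Call $i$ \emph{good} if $D_i\le\epsilon\log N$. This event is in $\F_{t_i}$. If
$i$ is good, Lemma \ref{burst} shows that $R$ reaches $N^\epsilon$ during
$[t_i,t_i+L]$ with conditional probability at least $cz^{-\theta}$.

Let $\tau$ be the first integer with $R_\tau\ge N^\epsilon$, or $t_K$ if that
comes earlier. By Markov's inequality, at least half of the indices $i<K$ are
good, except with probability $C/\log N$. Successive conditioning then gives
\[
\PP(R_\tau<N^\epsilon)\le\frac C{\log N}+(1-cz^{-\theta})^{(K-1)/2}.
\]
This tends to zero, since $Kz^{-\theta}\to\infty$. On $\{R_\tau<N^\epsilon\}$ we
have $\log R_\tau\ge-q^{-1}\log N-D_K$. Therefore
\[
\E\log R_\tau\ge(\epsilon-o(1))\log N-C\ge1
\]
for a suitable $N$, uniformly in the data. Fix this $N$ and put $T=t_K$.

Now apply the rule repeatedly to a nonzero solution of \eqref{main}, restarting
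each time. We get stopping times $\tau_i\le iT$ with
$\E\log R_{\tau_i}\ge i+\log R_0$. On the other hand $\E\log R_n/n\to\lambda$,
so \eqref{conc} gives
\[
\E\max_{n\le iT}\log R_n\le\max_{n\le iT}\E\log R_n+C(iT)^{3/4}
=\lambda^+iT+o(i).
\]
Hence $\lambda\ge1/T$. \epf

\noindent{Proof of Theorem \ref{dich}.}\quad Use Lemma \ref{echo} for all
rational $q<p$. If $\Lambda(p)>0$, then by continuity $\Lambda(\theta)>0$ for
some $\theta<p$. Lemma \ref{growth} gives $\lambda>0$, and Theorem \ref{exist}
applies.

If $\Lambda(p)\le0$, Theorem \ref{suff} gives the convergence and the tail
bound. Among the $N$ integers in \eqref{N}, one is at least $N-1$. So
$\E\log\rho_n\ge-C\log n$ for infinitely many $n$, and $\lambda\ge0$. By
Jensen's inequality,
\[
0\le\lambda\le\Lambda(q)/q\le\Lambda(p)/p\le0;\quad q\le p.
\]
\epf

\section{Robust stability under nonlinear and mean-field perturbations}

In this section the measures $\mu_j$ are supported in $[0,h]$, for an integer
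$h\ge0$. We call \eqref{main} the \emph{nominal} equation, and $\Lambda$ denotes
its moment exponent. We perturb it to
\begin{equation}\label{pert}
\begin{array}{ll}
dX(t)&=\{(\mu_0*X)(t)+b(t)\}dt+\sum_j\{(\mu_j*X)(t)+g_j(t)\}dB^j(t)\\[2pt]
&\quad+\int_{\R_0}\gamma(t,y)\tilde N(dt,dy),\qquad X(0)=x.
\end{array}
\end{equation}
Here $\tilde N$ is an independent compensated Poisson random measure with L\'evy
measure $\nu$, and $b,g,\gamma$ are predictable. They may be nonlinear functions
of the past of $X$ and of its law $M(t)=\mathcal L(X(t))$, as in \cite{AO}.

Extend $X$ by zero to negative times, and put
\[
|X_t|_k:=\sum_nk_n\sup_{n\le u\le n+1}|X(t-u)|,\qquad
\Delta:=|b|+|g|+\|\gamma\|_{L^2(\nu)}.
\]
We measure the law in the Fourier norm of \cite{AO}. With a fixed $s>d+2$, let
\[
m(t):=\|M(t)-\delta_0\|_{\mathcal M}
=\Big(\int_{\R^d}\big|\E e^{-i\langle y,X(t)\rangle}-1\big|^2(1+|y|)^{-s}dy\Big)^{1/2}.
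\]
Integrating the real part over $|y|\le1$, and using $|e^{iu}-1|\le|u|$, we get
\begin{equation}\label{m}
c\,\E[|X(t)|^2\wedge1]\le m(t)\le C\,\E|X(t)|.
\end{equation}
We consider two classes of perturbations:
\begin{align}
\Delta(t)&\le\eta|X_t|_k,\label{P1}\\
\Delta(t)&\le\eta\,(|X_t|_k+|m_t|_k).\label{P2}
\end{align}
The nominal equation is \emph{robustly stable} for a class if, for some
$\eta>0$, every solution of every equation \eqref{pert} in that class tends to
zero a.s. Solutions are understood to satisfy $\E\sup_{[0,T]}|X|^2<\infty$ for
all $T$.

\begin{theorem}[Necessary and sufficient condition]\label{robust}
Let $k$ be a profile with all $k_n>0$ and exponent $p>0$.
\begin{enumerate}
\item The nominal equation is robustly stable for \eqref{P1} if and only if
$\Lambda(p)<0$. If $\Lambda(p)\ge0$, then for every $\eta>0$ some linear
convolution perturbation satisfying \eqref{P1} makes all nonzero solutions grow
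exponentially a.s.
\item It is robustly stable for \eqref{P2} if and only if $\Lambda(1)<0$.
\end{enumerate}
\end{theorem}

For sufficiency we use the following lemma, in which some $k_n$ may vanish.

\begin{lemma}\label{small}
Let $0<q\le1$ and $\Lambda(q)<0$. There is $c_*>0$, depending only on $q$, $s$
and the nominal equation, such that the following holds. If
$\eta^q\sum k_n^q\le c_*$, then under \eqref{P1}
\[
\sum_n\E\sup_{[n,n+1]}|X|^q\le C|x|^q.
\]
If $q=1$, the same is true under \eqref{P2}.
\end{lemma}

\pf First let $Y$ solve the nominal equation with an initial segment bounded by
$1$. Its forcing is bounded and supported in $[0,h]$. Splitting the forcing and
using \eqref{input}, we get $\sum\E Q_n^q\le C$. Then $\sum\E R_n^q\le C$ by
\eqref{comp2}. The inequalities of Young and Doob give
\[
\E\big[\textstyle\sup_{[n,n+1]}|Y|^2\big|\F_n\big]\le C(\|Y\|^2_{[n-h,n]}+R_n^2).
\]
Consequently
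\begin{equation}\label{nom}
\textstyle\sum_n\E\sup_{[n,n+1]}|Y|^q\le C.
\end{equation}

Write $X=Zx+\sum_iY_i$. Here $Y_i$ vanishes up to time $i$, and solves the
nominal equation with the additive input $(b,g,\gamma)\mathbf 1_{(i,i+1]}$. Put
\[
S_i=\sup_{[i,i+1]}|X|,\qquad T_i=\sup_{[i,i+1]}|Y_i|,\qquad
\Sigma_N=\sum_{i\le N}\E S_i^q<\infty.
\]
Applying \eqref{nom} to $Y_i$ from time $i+1$, we obtain
$\Sigma_N\le C|x|^q+C\sum_{i\le N}\E T_i^q$.

For $t\in[i,i+1]$ we have $|X_t|_k\le k_0\sup_{[i,t]}|X|+D_i$, where
\[
D_i=\textstyle\sum_{j<i}(k_{i-j}+k_{i-j-1})S_j
\]
is $\F_i$-measurable. We may assume $\eta k_0\le1$. By the inequalities of Doob
and Gronwall,
\[
\E[S_i^2|\F_i]\le C\big(\sup_{[i-h,i]}|X|+\eta D_i\big)^2,\qquad
\E[T_i^2|\F_i]\le C\eta^2\big(k_0\sup_{[i-h,i]}|X|+D_i\big)^2.
\]
Jensen's inequality and the subadditivity of $u\mapsto u^q$ now give
\[
\Sigma_N\le C|x|^q+C\eta^q\Big(\sum_nk_n^q\Big)\Sigma_N.
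\]
For small $c_*$ the last term is absorbed. Under \eqref{P2}, by \eqref{m}, we
only need to add the deterministic term $C(k_0\E S_i+\E D_i)$ to $D_i$. For
$q=1$ this changes only the constant. \epf

\noindent{Proof of Theorem \ref{robust}.}\quad \textbf{Sufficiency.} If $p<1$
and $\Lambda(p)<0$, choose $q\in(p,1)$ with $\Lambda(q)<0$. In the other cases
take $q=1$. Then apply Lemma \ref{small}.

\textbf{Necessity in 1.} The process $e^{\epsilon t}X(t)$ solves \eqref{main}
with $\mu_j(du)$ replaced by $e^{\epsilon u}\mu_j(du)$, and with
$\epsilon I\delta_0$ added to the drift. This change preserves Assumption A and
adds $q\epsilon$ to $\Lambda(q)$. For small $\epsilon$ it satisfies \eqref{P1}
with $\eta/2$, because the delay is bounded and all $k_n>0$. So we may assume
$\Lambda(p)>0$.

Now add the kernel of case (a), with the profile $\eta'k$. Its exponent is still
$p$. For fixed $n$, $\E\rho_n^p$ is continuous in $\mu_0$ for the total
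variation norm, by \eqref{apriori}. The constant $c$ in \eqref{fek} is uniform.
Hence, for small $\eta'>0$, the new equation has $\Lambda(p)>0$ for every
$\zeta$. By Theorem \ref{dich} it has $\lambda>0$ for almost every $\zeta$.

\textbf{Necessity in 2.} As above we may assume $\Lambda(1)>0$, so that
$\Lambda(\theta)>0$ for some $\theta<1$. Take $g=\gamma=0$ and
$b(t)=\eta'm(t)e$, where $e$ is a unit vector and $\eta'>0$ is small. This
coefficient is Lipschitz in the law, so there is a unique solution. It solves
\eqref{forced} with $f_0=b$. Let $x\ne0$, and suppose that $X(t)\to0$ in
probability. Then the numbers
\[
a_n:=\int_{n+1/2}^{n+3/2}m(t)\,dt
\]
tend to zero. By \eqref{comp2} and \eqref{m} they are positive for $n\ge2$, and
\begin{equation}\label{aj}
a_{j+2}\ge c\,\PP(R_j\ge1).
\end{equation}

Integrate the equation for $\E[X(\cdot)|\F_n]$ from $v\in[n,n+\frac12]$ to
$t\in[n+\frac32,n+2]$, and average over $v$ and $t$. This gives
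$a_n\le C(R_n+\|X\|_{[n-h,n]})$. By \eqref{comp1} and \eqref{drop}, it follows
that $\PP(R_n\ge ca_n)\ge1/2$ for $n\ge h$. For large $n$, Lemma \ref{burst}
then provides some $j\ge n$ with
\[
\PP(R_j\ge1)\ge\frac{ca_n^\theta}{\log(1/a_n)}.
\]
By \eqref{aj}, $a_{j+2}\ge2a_n$. So every sufficiently late term is followed by
one at least twice as large. This contradicts $a_n\to0$. \epf

\begin{remark}
The order $p$ in Theorem \ref{dich} cannot be increased. Given $q\in(p,2]$, take
a geometric Brownian motion with $\Lambda(p)<0<\Lambda(q)$, and add a small
memory with exponent $p$. The resulting equation is stable by Lemma \ref{small},
and it has $\Lambda(q)>0$ by \eqref{fek}.
\end{remark}

\section{Application to an elephant memory cash flow}

We return to \eqref{cash}. With $r=0$ and an exponential kernel, this is the
uncontrolled cash flow of \cite[Section 5]{AO}. We let $p$ be the exponent of
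$k_n=\kappa([n,n+1))$.

\subsection{Stabilisation by noise}

Without memory the flow dies out exactly when $r<\beta^2/2$. A memory with $p>0$
moves this threshold by an amount that does not vanish with its strength.

\begin{theorem}\label{noise}
\begin{enumerate}
\item Let $p>0$, and replace $\kappa$ by $\eta\kappa$. If $r\ge(1-p)\beta^2/2$,
then $\lambda>0$ for every $\eta>0$. If $r<(1-p)\beta^2/2$, then $Z(t)\to0$ a.s.
for all small $\eta$.
\item Let $r+\kappa([0,\infty))>0$, so that the equation without noise is
unstable. If $p<1$, then $Z(t)\to0$ a.s. for all large $\beta$. If $p=1$, then
$\lambda>0$ for every $\beta\ne0$.
\end{enumerate}
\end{theorem}

\pf 1. We have $\E G(0,t)^q=\exp\{qt(r-(1-q)\beta^2/2)\}$. So the second claim
follows from Lemma \ref{small}. For the first, \eqref{pos} gives an integer $T$
with $\E Z(T)^p>\E G(0,T)^p\ge1$. By positivity,
$Z(nT)\ge\prod_{i<n}Z_{iT}((i+1)T)$, and the factors are independent. Also
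$\rho_n\ge cZ(n)$. Thus $\Lambda(p)>0$, and Theorem \ref{dich} applies.

2. There is $\epsilon>0$ with $\epsilon=r+\int e^{-\epsilon u}\kappa(du)$.
Taking Laplace transforms in the equation for $\E Z$ shows that
$\int e^{-\epsilon t}\E Z(t)dt=\infty$. So $\Lambda(1)>0$, which settles the
case $p=1$.

If $p<1$, choose $q$ with $\max(p,\frac12)<q<1$. The process $Z(t/\beta^2)$ is a
perturbation of $dX=X\,dB$, whose $q$-th moment exponent is negative. It
satisfies \eqref{P1} with $\eta=1$ and the profile
\[
\tilde k_n=\beta^{-2}\big\{|r|\mathbf 1_{n=0}
+\kappa([n\beta^{-2},(n+1)\beta^{-2}))\big\}.
\]
H\"older's inequality on groups of about $\beta^2$ terms gives
$\sum\tilde k_n^q\le C\beta^{2-4q}\to0$. Now use Lemma \ref{small}. \epf

\subsection{Optimal consumption}

Let $u\ge0$ be an adapted consumption rate, and consider
\[
dX^u(t)=\{rX^u(t)+(\kappa*X^u)(t)-u(t)\}dt+\beta X^u(t)dB(t),\qquad X^u(0)=x_0>0.
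\]
We call $u$ admissible if $X^u\ge0$. Unlike \cite{AO}, we use this solvency
constraint and a power utility. For $0<q<1$ and $\delta>0$, put
\[
V(\delta):=\sup_u\E\Big[\int_0^\infty e^{-\delta t}u(t)^q\,dt\Big].
\]

\begin{theorem}
The value $V(\delta)$ is finite if $\delta>\Lambda(q)$ and infinite if
$\delta<\Lambda(q)$. If moreover $q\le p$, then the following are equivalent:
\begin{itemize}
\item $V(\delta)<\infty$ for every $\delta>0$;
\item the uncontrolled cash flow tends to zero a.s.
\end{itemize}
\end{theorem}

\pf The difference $x_0Z-X^u$ solves \eqref{cash} with zero initial value and
the nonnegative input $u$. So admissibility gives
\[
\int_n^{n+1}G(t,n+1)u(t)\,dt\le x_0Z(n+1).
\]
Conditioning on $\F_n$, we get
\[
\E\Big[\int_n^{n+1}u\,dt\,\Big|\F_n\Big]\le C\,\E[Z(n+1)|\F_n]\le C\rho_n.
\]
By Jensen's inequality, $\E\int_n^{n+1}u^qdt\le C\,\E\rho_n^q$. This proves
finiteness for $\delta>\Lambda(q)$.

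Conversely, take $u(t)=x_0Z(n)G(n,t)\mathbf 1_{[n,n+1]}(t)$. It is admissible,
since it leaves $X^u(t)\ge(n+1-t)u(t)$ on $[n,n+1]$. By \eqref{comp2} its
utility is at least
\[
ce^{-\delta n}\,\E Z(n)^q\ge ce^{-\delta n}\,\E\rho_{n-2}^q,
\]
which is unbounded in $n$ if $\delta<\Lambda(q)$. The equivalence now follows
from Theorem \ref{dich}. \epf

Without memory the equivalence fails for every $q$, as one sees by taking
$(1-q)\beta^2/2<r<\beta^2/2$.

\end{document}
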